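# Split–Merge EM Is Globally Convergent for Latent-Variable PCFGs with Pivots

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that EM with state splitting reaches the global maximum of the likelihood for latent-variable PCFGs that have pivot features. If a grammar of any size differs from the true distribution, then splitting its states by the parent rule exposes a direction in which the likelihood increases to first order. A split–merge EM algorithm built on this fact converges geometrically from any starting point of finite likelihood, and needs polynomial time and polynomially many trees. It uses no matrix decomposition, is not told the pivots, and requires no rank or singular value condition. The results also cover Baum–Welch training of hidden Markov models with anchor words.

## 1 Introduction

Latent-variable PCFGs (L-PCFGs) are usually trained by EM, often alternated with splitting and merging of states (Matsuzaki et al., 2005; Petrov et al., 2006). Because EM can stop at a local optimum, work on provable learning has turned to the method of moments. Cohen and Collins (2014) showed that a matrix decomposition recovers an L-PCFG if each latent state has *pivots*, inside and outside features that occur with that state alone. Yet EM was more accurate in their experiments, with an F1 of 87.76 against 85.83, and their estimates caught up only after further EM steps.

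We show that the pivot assumption also makes likelihood ascent provably correct. Outside pivots alone are enough. The proof has two main ideas:

1) *Global error is bounded by local gains* (section 5.1). Consider a new state that expands into the states of the current grammar. The gains from fitting one such state to each true state telescope along the tree, and together they cover the whole KL divergence. Pivots make a fixed fraction of these gains visible in the data.

2) *Merging at a pivot is free* (section 5.2). Under the true model, the subtree below a pivot is independent of its context. The learner can impose the same independence without losing likelihood. Fitting a new state there is then a concave problem, even in a recursive grammar.

Suppose that $k$ pivots cover an $\alpha$ fraction of the occurrences of every true state. Each round of our algorithm adds one state and multiplies the KL divergence by at most $1-\alpha/k$ (theorem 1). Any number of ordinary EM iterations may be run between rounds. Theorem 2 shows that no suboptimal grammar is stable under splitting, and gives a certificate of near-optimality. Theorem 3 gives polynomial time and sample bounds.

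The guarantees concern the distribution over trees, and the output may have more states than the true grammar. Theorems 1 and 3 take the outside feature of a node to be the rule above it. The certificate, and a second algorithm (theorem 4), allow arbitrary outside features.

## 2 Related Work

Spectral algorithms learn HMMs and L-PCFGs under singular value conditions (Hsu et al., 2009; Cohen et al., 2012). Separable matrix factorization (Arora et al., 2012) gives nonnegative parameters for L-PCFGs (Cohen and Collins, 2014) and for anchor HMMs (Stratos et al., 2016). These methods do not maximize the likelihood of the data. Some assumption appears necessary, because HMMs can encode noisy parity (Mossel and Roch, 2006).

For Baum–Welch, Yang et al. (2017) prove convergence from a neighborhood of the true parameters. Global convergence of EM is known in special cases, such as mixtures of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017), and it fails for three (Jin et al., 2016). We know of no earlier global, polynomial-time guarantee for likelihood ascent in HMMs or L-PCFGs with pivots.

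Our algorithm follows the pattern of split–merge EM (Ueda et al., 2000): propose a move, fit the affected parameters by partial EM, and compare likelihoods. Its moves derive from parent annotation (Johnson, 1998), and differ from those of Petrov et al. (2006). For flat mixtures, convexity already gives optimality certificates and greedy algorithms (Lindsay, 1983; Li and Barron, 1999).

Lemma 1 adapts the performance difference argument of Kakade and Langford (2002), which also underlies global convergence of policy gradient methods (Agarwal et al., 2021). Pivots play the part of their restart distribution.

## 3 Background

### 3.1 Grammars

Fix a finite set of nonterminals, including a start symbol, and a set of $R$ *rules*. The right-hand side of a rule may contain words and at most two nonterminals. Every nonterminal has at least one rule. Rules $a\to b\,c$ and $a\to x$ give the usual L-PCFGs. Rules $a\to x\,a$ and $a\to\text{end}$ give HMMs. A *skeletal tree* $t$ is a finite derivation tree whose $|t|$ nodes are labeled by rules.

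A *grammar* $q$ has finitely many latent states. Each state belongs to one nonterminal, and each nonterminal has at least one state. A *production* $j=(r;s_1,\dots,s_l)$ is a rule $r$ with a state for each child. The parameters are a distribution $c_\square$ over root states and, for each state $s$, a distribution $\theta(\cdot\mid s)$ over productions. Distributions over states or productions always refer to one nonterminal, which will be clear from context.

We write $q_s(t)$ for the probability of generating $t$ from state $s$, and $q_j(t)$ for the probability when the first production is $j$. For distributions $c$ over states and $w$ over productions, let

$$q_c=\sum_s c(s)\,q_s,\qquad q_w=\sum_j w(j)\,q_j .$$

Thus $q(t)=q_{c_\square}(t)$. A grammar may put some mass on infinite trees.

The data come from a true grammar $p$, with states $h$ and parameters $\theta^*$. We assume that $\mathbf E|t|^2\le n^2$. We also assume that the root state of $p$ is fixed, which costs at most one extra state and start symbol. Expectations are over $t\sim p$. Define

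$$L(q)=\mathbf E\log q(t),\qquad D(p\|q)=L(p)-L(q).$$

Comparison with the uniform grammar having one state per nonterminal shows that $L(p)\ge -n\log R$.

### 3.2 Inside and Outside Trees

A node $v$ divides a tree into an inside tree $t_v$ and an outside tree $o_v$. Let $q(o,s)$ be the outside probability of $o$ with state $s$ at its foot. Put $q(o)=\sum_s q(o,s)\le 1$ and $c_o(s)=q(o,s)/q(o)$. Then

$$q(t)=q(o_v)\,q_{c_{o_v}}(t_v).$$

Let $\nu_h$ be the expected number of nodes with true state $h$. We discard true states with $\nu_h=0$.

## 4 The Split–Merge Algorithm

### 4.1 Outside Features and Pivots

A feature function $\rho$ maps outside trees to a finite set $\mathcal G$. We require that $\rho(o)$ determine the nonterminal at the foot of $o$, and that $\rho(o)=\square$ exactly when the foot is the root. Let $\nu_g$ be the expected number of nodes $v$ with $\rho(o_v)=g$.

The *foot feature* of a non-root node is the pair $(r,i)$, where the node is the $i$th child of a node labeled $r$. We use foot features unless we say otherwise, so $|\mathcal G|\le 2R+1$.

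A feature $g$ with $\nu_g>0$ is a *pivot* if, almost surely, all nodes with feature $g$ have one fixed true state $h(g)$. The feature $\square$ is always a pivot.

**Assumption 1 (Outside Pivots).** *There are $\alpha\in(0,1]$ and a set $P$ of $k$ pivots, containing $\square$, such that for every true state $h$,*

$$\sum_{g\in P:\,h(g)=h}\nu_g\ \ge\ \alpha\,\nu_h .$$

With one pivot per state, this is the outside half of the assumption of Cohen and Collins (2014), with frequencies measured by expected counts. In that case $k$ is at most one more than the number of true states.

For an HMM with transitions $T$ and emissions $O$, take $\theta^*(a\to x\,a;\,h'\mid h)=T(h'\mid h)\,O(x\mid h')$. The assumption holds if each state emits, with total probability at least $\alpha$, words that no other state emits. Nothing is required of the rank of $T$.

### 4.2 Merging and Splitting

Let $g=(r,i)$. The two moves are as follows.

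**Merge.** Given a distribution $c$ over states, form $q[g\leftarrow c]$ by changing every production with rule $r$: the state of child $i$ is discarded and redrawn independently from $c$. For $g=\square$, replace the root distribution by $c$. We say that $q$ is *tied at $g$* if $q=q[g\leftarrow c]$ for some $c$. Every grammar is tied at $\square$. A merge at one feature preserves ties at the others.

**Split.** Given a distribution $w$ over productions with existing child states, add a state $z$ with production distribution $w$. Then apply $[g\leftarrow z]$ to the whole grammar, including the productions of $z$. Call the result $q[g\Leftarrow w]$. The new state occurs exactly at the nodes with feature $g$.

Let $C$ be a set of features containing $\square$. Cutting the edge above each non-root node whose feature lies in $C$ divides a tree into *fragments*. Let $g(\phi)$ be the feature of the top node of fragment $\phi$. We write $q^C_s$, $q^C_c$, $q^C_j$, $q^C_w$ and $p^C_h$ for the laws of the top fragment. If $C=\{\square\}$, nothing is cut, and this notation makes sense for any $\rho$.

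Suppose $q$ is tied at each $g\in C$, with distribution $c_g$. Then the state at the top of each fragment is drawn independently of everything above it, so

$$q(t)=\prod_{\phi}q^C_{c_{g(\phi)}}(\phi).\tag{1}$$

Take $C=\{\square,g\}$. Neither move at $g$ changes the fragment laws of the existing states. By Eq. 1, the log-likelihood of $q[g\leftarrow c]$ or $q[g\Leftarrow w]$ depends on $u=c$ or $u=w$ only through

$$\sum_{\phi:\,g(\phi)=g}\log\sum_i u(i)\,q^C_i(\phi),$$

where $i$ ranges over states or productions. This function is concave. EM with all other parameters frozen, which we call *partial EM*, is the update

$$u(i)\ \leftarrow\ u(i)\cdot\operatorname*{avg}_{\phi:\,g(\phi)=g}\frac{q_i^C(\phi)}{q_u^C(\phi)}.\tag{2}$$

The inside algorithm computes all of these quantities. If $g$ does not occur in the sample, $u$ is left unchanged.

### 4.3 The Algorithm and Its Convergence

Figure 1 gives the algorithm. There $\hat L$ is the average log-likelihood of the sample. To *smooth* a distribution is to mix it with the uniform distribution, giving the latter weight $\kappa$.

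> **Input:** skeletal trees, an initial grammar $q$, and parameters $T,K,\tau,\kappa$.
>
> To *fit* a move, run $K$ iterations of Eq. 2 from the uniform distribution, and smooth the result.
>
> Smooth every distribution in $q$. Then repeat $T$ times:
>
> **Step 1 (merge).** For each $g\in\mathcal G$ in turn, fit $q[g\leftarrow c]$. Replace $q$ by the result unless $\hat L$ falls by more than $\tau$.
>
> **Step 2 (split).** For each $g\in\mathcal G$, fit $q[g\Leftarrow w]$. Replace $q$ by the candidate with the largest $\hat L$.
>
> **Step 3 (EM).** Run any number of ordinary EM iterations on all parameters.
>
> **Step 4.** Smooth every distribution in $q$.
>
> **Output:** $q$.

*Figure 1: Split–merge EM.*

We first consider the *infinite data* setting, in which $\hat L=L$, $\tau=\kappa=0$, and the concave problems are solved exactly. Section 6.1 removes these idealizations.

**Theorem 1.** *Suppose assumption 1 holds. Let $q^{(0)}$ be any grammar with $D(p\|q^{(0)})<\infty$. With infinite data, the grammar $q^{(T)}$ obtained after $T$ rounds has $T$ additional states and satisfies*

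$$D(p\|q^{(T)})\le(1-\alpha/k)^T\,D(p\|q^{(0)}).$$

*Proof.* The divergence does not increase in step 1. By lemma 2 of section 5, the merge at every pivot is accepted. Merges preserve earlier ties, so after step 1 the grammar is tied at all of $P$. By lemma 3, step 2 then multiplies the divergence by at most $1-\alpha/k$. EM does not decrease the likelihood, so step 3 preserves the bound. □

**Remark.** The algorithm may also merge or split at features that are not pivots. It never has to tell the two kinds apart. A mistaken tie can be undone later, because a new state is free to ignore ties at other features.

## 5 The Likelihood Surface

Assumption 1 is in force throughout this section.

### 5.1 Local Gains Bound the Global Error

**Lemma 1.** *Let $\square\in C\subseteq P$, where either $\rho$ is the foot feature or $C=\{\square\}$. Let $q$ be any grammar. For each $g\in P$, let $c_g$ be a distribution over its states with*

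$$d_g=D\big(p^C_{h(g)}\,\|\,q^C_{c_g}\big)<\infty .$$

*Then there are distributions $w_g$ over productions of $q$ such that the numbers $d'_g=D(p^C_{h(g)}\|q^C_{w_g})$ satisfy $d'_g\le d_g$ and*

$$\sum_{g\in P}\nu_g(d_g-d'_g)\ \ge\ \alpha\sum_{g\in C}\nu_g d_g .$$

*Proof.* Every true state $h$ has a pivot in $P$. Let $\delta_h$ be the least $d_g$ among its pivots, and let $c_h$ be the corresponding $c_g$. We consider two distributions over productions for $h$.

The first draws $s\sim c_h$ and then a production from $\theta(\cdot\mid s)$. Its divergence is $\delta_h$.

The second imitates one step of the true grammar. It draws $(r;h_1,\dots,h_l)\sim\theta^*(\cdot\mid h)$, and then draws $s_i\sim c_{h_i}$ independently. Call this distribution $w$. For a fragment $\phi$ with top rule $r$ and subfragments $\phi_i$ at the uncut children,

$$p^C_h(\phi)=\sum_{h_1,\dots,h_l}\theta^*(r;h_1,\dots,h_l\mid h)\prod_{i\text{ uncut}}p^C_{h_i}(\phi_i).$$

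The value $q^C_w(\phi)$ is the same sum with $q^C_{c_{h_i}}$ in place of $p^C_{h_i}$. The log-sum inequality and additivity of divergence over products give

$$D(p^C_h\|q^C_w)\le\sum_{r,h_1,\dots,h_l}\theta^*(r;h_1,\dots,h_l\mid h)\sum_{i\text{ uncut}}\delta_{h_i}.\tag{3}$$

Let $w_h$ be the better of the two distributions, and let $\delta'_h\le\delta_h$ be its divergence. Multiply Eq. 3 by $\nu_h$ and sum over $h$. The right side becomes the expected sum of $\delta$ over all nodes that are not tops of fragments. The tops of fragments are the nodes with features in $C$, so

$$\sum_h\nu_h\delta'_h\le\sum_h\nu_h\delta_h-\sum_{g\in C}\nu_g\delta_{h(g)}.\tag{4}$$

Set $w_g=w_{h(g)}$. Then $d'_g=\delta'_{h(g)}\le\delta_{h(g)}\le d_g$, and

$$
\begin{aligned}
\sum_{g\in P}\nu_g(d_g-d'_g)
&=\sum_{g\in P}\nu_g\big(d_g-\delta_{h(g)}\big)+\sum_{g\in P}\nu_g\big(\delta_{h(g)}-\delta'_{h(g)}\big)\\
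&\ge\alpha\sum_{g\in C}\nu_g\big(d_g-\delta_{h(g)}\big)+\alpha\sum_h\nu_h(\delta_h-\delta'_h)\\
&\ge\alpha\sum_{g\in C}\nu_g d_g .
\end{aligned}
$$

The first inequality uses assumption 1 and the nonnegativity of every term. The second uses Eq. 4. □

### 5.2 The Effect of the Two Moves

**Lemma 2.** *If $g$ is a pivot and $D(p\|q)<\infty$, then $L(q[g\leftarrow c])\ge L(q)$ for some $c$.*

*Proof.* For $g=\square$, take $c=c_\square$. Otherwise let $C=\{\square,g\}$, and list the fragments of $t$ in breadth-first order as $\phi_0,\phi_1,\dots$. The earlier fragments $\phi_{<l}$ determine whether $\phi_l$ exists and where its top node lies. None of them lies below that node.

Under $q$, given $\phi_{<l}$ and the state $s$ of that node, $\phi_l$ has law $q^C_s$. Let $c_l$ be the posterior of $s$ under $q$ given $\phi_{<l}$. The chain rule gives

$$q(t)=q^C_{c_\square}(\phi_0)\prod_{l\ge1}q^C_{c_l}(\phi_l).$$

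Under $p$ the state of the node is $h(g)$, so $\phi_l$ has law $p^C_{h(g)}$ whatever $\phi_{<l}$ may be. Define

$$\Lambda(c)=\sum_\phi p^C_{h(g)}(\phi)\log q^C_c(\phi).$$

This function is upper semicontinuous on the simplex, so it attains its maximum. All the logarithms are nonpositive, so we may exchange sums and expectations to obtain

$$L(q)=\mathbf E\log q^C_{c_\square}(\phi_0)+\mathbf E\sum_{l\ge1}\Lambda(c_l)\ \le\ \mathbf E\log q^C_{c_\square}(\phi_0)+\nu_g\max_c\Lambda(c).$$

By Eq. 1, the right side equals $\max_c L(q[g\leftarrow c])$. □

**Lemma 3.** *Suppose $q$ is tied at every $g\in P$ and $D(p\|q)<\infty$. Then for some $g\in P$ and some $w$,*

$$D\big(p\,\|\,q[g\Leftarrow w]\big)\le(1-\alpha/k)\,D(p\|q).$$

*Proof.* Take $C=P$, and let $c_g$ be the distributions at which $q$ is tied. Both $p$ and $q$ factor as in Eq. 1. The expected number of occurrences of a fragment $\phi$ with top feature $g$ is $\nu_g\,p^C_{h(g)}(\phi)$. Hence, in the notation of lemma 1,

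$$D(p\|q)=\sum_{g\in P}\nu_g d_g.\tag{5}$$

Take the distributions $w_g$ of that lemma. Modify each one by redrawing, from $c_{g'}$, the state of every child whose feature $g'$ lies in $P$. These children are cut, so $q^C_{w_g}$ is unchanged.

The grammar $q[g\Leftarrow w_g]$ is now tied at all of $P$. Its fragments with top feature $g$ have law $q^C_{w_g}$, and its other fragment laws are those of $q$. Applying Eq. 5 to it gives

$$D\big(p\,\|\,q[g\Leftarrow w_g]\big)=D(p\|q)-\nu_g(d_g-d'_g).$$

By lemma 1, these $k$ decreases sum to at least $\alpha D(p\|q)$. The largest proves the claim. □

### 5.3 No Local Optimum Survives Splitting

The next theorem applies to any grammar, however it was trained. Define the *gain* of a feature by

$$\Gamma_g(q)=\max_w\ \mathbf E\sum_{v:\,\rho(o_v)=g}\log\frac{q_w(t_v)}{q_{c_{o_v}}(t_v)} .$$

This is a concave maximization that involves only $q$ and the distribution of the data.

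The *annotation* of $q$ is the grammar whose states are pairs $(s,g)$, where $g$ is the foot feature of the node and $(s,g)$ inherits the production probabilities of $s$. It defines the same distribution as $q$, but the copies of $s$ have separate parameters.

**Theorem 2.** *Let $q$ be a grammar with any number of states and $D(p\|q)<\infty$.*

*(a) For any feature function $\rho$ that satisfies assumption 1,*

$$D(p\|q)\le\frac1\alpha\sum_{g\in\mathcal G}\max\{\Gamma_g(q),0\}.$$

*Suppose further that foot features satisfy assumption 1, and that $D(p\|q)>0$.*

*(b) At the annotation of $q$, the likelihood increases to first order in some feasible direction.*

*(c) If all parameters of $q$ are positive, then splitting some single state into two identical halves gives a grammar that is not a local maximum. The likelihood increases to second order along a smooth curve through it.*

*Proof.* (a) Let $\mu$ be the least positive parameter of $q$. On the support of $p$ we have $q_{c_{o_v}}(t_v)\ge q(t)\ge\mu^{|t|+1}$. Since $\mathbf E|t|^2<\infty$, the denominators make a finite contribution to each $\Gamma_g$.

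Let $g\in P$. If $\rho(o_v)=g$, then $p(t)=p(o_v)\,p_{h(g)}(t_v)$. Also $\sum_{o:\rho(o)=g}p(o)=\nu_g$. Therefore

$$\Gamma_g(q)=\sum_{o:\,\rho(o)=g}p(o)\,D(p_{h(g)}\|q_{c_o})-\nu_g\min_w D(p_{h(g)}\|q_w).$$

Apply lemma 1 with $C=\{\square\}$ and $c_g=\nu_g^{-1}\sum_{o:\rho(o)=g}p(o)\,c_o$. By convexity the first term above is at least $\nu_g d_g$, so $\Gamma_g(q)\ge\nu_g(d_g-d'_g)$. Summing over $P$ gives

$$\sum_{g\in P}\Gamma_g(q)\ge\alpha\,\nu_\square d_\square=\alpha D(p\|q).$$

(b) By (a), some $g$ has $\Gamma_g(q)>0$. Let $w$ attain the maximum. In the annotation, give every state $(s,g)$ the distribution $(1-\lambda)\theta(\cdot\mid s)+\lambda w$. Call the result $q^\lambda$. The product rule gives

$$\frac{d}{d\lambda}\log q^\lambda(t)\Big|_{\lambda=0}=\sum_{v:\,\rho(o_v)=g}\left(\frac{q_w(t_v)}{q_{c_{o_v}}(t_v)}-1\right).\tag{6}$$

Since $x-1\ge\log x$, the expectation of Eq. 6 is at least $\Gamma_g(q)$. We also have $q^\lambda(t)\ge(1-\lambda)^{|t|}q(t)$, so for $\lambda\le1/2$ the difference quotients are at least $-2|t|$. Fatou's lemma now gives

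$$\liminf_{\lambda\downarrow0}\frac{L(q^\lambda)-L(q)}{\lambda}\ge\Gamma_g(q)>0 .$$

(c) Let $e(s,g,j)$ be the expected number of nodes with state $s$, feature $g$ and production $j$, when $t\sim p$ and the states are drawn from the posterior of $q$. Let $e(s,g)=\sum_j e(s,g,j)$. The expectation of Eq. 6 equals

$$\sum_{s,j}w(j)\left(\frac{e(s,g,j)}{\theta(j\mid s)}-e(s,g)\right).$$

This is positive, so $\sigma=e(s,g,j)-\theta(j\mid s)\,e(s,g)>0$ for some $s$ and $j$.

Put $x(g')=\mathbf 1[g'=g]$ and $y(j')=\mathbf 1[j'=j]-\theta(j\mid s)$. Replace $s$ by two states $s^+$ and $s^-$. An occurrence of $s$ with feature $g'$ becomes $s^\pm$ with probability $(1\pm\lambda x(g'))/2$. The state $s^\pm$ chooses production $j'$ with probability $\theta(j'\mid s)(1\pm\lambda y(j'))$. These are valid distributions for $|\lambda|<1$, and at $\lambda=0$ the two halves are identical.

Summing over the signs multiplies the weight of each original derivation by $\prod_v(1+\lambda^2x(g_v)y(j_v))$. The product is over its nodes in state $s$, with features $g_v$ and productions $j_v$. For $\lambda^2\le1/2$, the resulting change in $\log q(t)$ is at most $2\lambda^2|t|$ in absolute value. By dominated convergence, the likelihood is $L(q)+\sigma\lambda^2+o(\lambda^2)$. □

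Part (a) bounds the distance from any EM solution to the global optimum, with a constant that is independent of the number of states and the size of the trees. Part (c) concerns the binary split used by Petrov et al. (2006). Part (b) also covers grammars with zero parameters.

## 6 Further Guarantees

### 6.1 Finite Samples and Running Time

We need a rate for partial EM. The argument is due to Cover (1984) and Csiszár and Tusnády (1984).

**Lemma 4.** *Let $\Lambda(u)=\operatorname{avg}_\phi\log q^C_u(\phi)$, where $u$ has $J$ coordinates, and suppose $\Lambda$ is finite at the uniform distribution. After $K$ iterations of Eq. 2 from that distribution, $\Lambda$ is within $(\log J)/K$ of its maximum.*

*Proof.* Let $u^*$ be a maximizer. Optimality gives $\operatorname{avg}\,q^C_i/q^C_{u^*}=1$ whenever $u^*(i)>0$. If $u'$ is the update of $u$, then by Jensen's inequality

$$\sum_i u^*(i)\log\frac{u'(i)}{u(i)}=\sum_i u^*(i)\log\operatorname{avg}\left[\frac{q^C_i}{q^C_{u^*}}\cdot\frac{q^C_{u^*}}{q^C_u}\right]\ge\Lambda(u^*)-\Lambda(u).$$

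Over $K$ iterations the left sides telescope to at most $\log J$. The right sides are nonincreasing, since EM is monotone. □

**Theorem 3.** *Suppose assumption 1 holds. Let $0<\epsilon<1$, and let the initial grammar be arbitrary, with $M_0$ states. There are settings of $T,K,\tau,\kappa$, depending only on $n,R,k,\alpha,\epsilon$ and $M_0$, with $T=\tilde O(k/\alpha)$, for which the following holds. Put $M=M_0+T$. Given*

$$N=\tilde O\!\left(\frac{n^2R^3k^2M^3}{\alpha^2\epsilon^2}\right)$$

*independent trees, the algorithm returns a grammar with $M$ states that satisfies $D(p\|q)\le\epsilon$ with probability at least $0.99$. On the same event it uses polynomially many arithmetic operations, apart from the optional iterations in step 3.*

Here $\tilde O$ hides logarithmic factors in the listed parameters.

*Proof.* Set

$$\gamma=\frac\alpha k,\qquad \xi=\frac{\gamma\epsilon}{46R},\qquad \tau=5\xi,\qquad \kappa=\frac{\xi}{6n},$$

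$$D_0=2n\log\frac{RM_0^2}{\kappa},\qquad T=\left\lceil\frac1\gamma\log\frac{2D_0}{\epsilon}\right\rceil,\qquad K=\left\lceil\frac{2n\log(RM^2)}{\xi}\right\rceil .$$

All parameters of the smoothed initial grammar are at least $\kappa/(RM_0^2)$, so its divergence is at most $D_0$.

*Uniform convergence.* Let $\mu=\kappa^3/(RM^4)$. Let $\mathcal Q$ be the class of grammars that have at most $M$ states, give every skeletal tree positive probability, and have all nonzero parameters at least $\mu$.

Every smoothed grammar, and every candidate in steps 1 and 2, lies in $\mathcal Q$. Indeed, smoothing makes all parameters at least $\kappa/(RM^2)$. Within a round, each production then undergoes at most two redraws in step 1, from distributions with entries at least $\kappa/M$. A split only sums existing parameters and adds a smoothed distribution.

Round the nonzero parameters of each $q\in\mathcal Q$ down to powers of $e^{-1/N}$. This changes $\log q(t)$ by at most $2|t|/N$. With $B=1+\log(1/\mu)$, the resulting functions of $t$ form a finite class $\mathcal F$ with

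$$\log|\mathcal F|\le(RM^3+M)\log(2+BN),$$

and each is at most $2B|t|$ in absolute value. For a finite class bounded by $b(t)$, symmetrization and the lemma of Massart (2000) bound the expected maximal deviation of the sample mean by $2\sqrt{2\log(2|\mathcal F|)\,\mathbf E b^2/N}$. Hence

$$\mathbf E\sup_{q\in\mathcal Q}|\hat L(q)-L(q)|\le4Bn\sqrt{\frac{2\log(2|\mathcal F|)}{N}}+\frac{4n}{N}.$$

For $N$ as stated, the inequalities of Markov and Chebyshev show that with probability $0.99$ the supremum is at most $\xi$ and the mean tree size in the sample is at most $2n$. We condition on this event.

*Accuracy of a fitted move.* Smoothing multiplies $q(t)$ by at least $(1-\kappa)^{|t|+1}$, so it lowers $L$ and $\hat L$ by at most $\xi$ each. By lemma 4, partial EM comes within $\xi$ of the best value of $\hat L$ for its move.

Write $\Delta(q)=L(p)-\hat L(q)$, which is within $\xi$ of $D(p\|q)$ on $\mathcal Q$. Suppose some choice of $c$ or $w$ in a move achieves divergence $d$. Then the fitted candidate $q'$ satisfies

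$$\Delta(q')\le d+4\xi.\tag{7}$$

The four losses come from smoothing that choice, passing from $L$ to $\hat L$, stopping partial EM, and smoothing its output.

*One round.* By lemma 2 and Eq. 7, a merge at a pivot raises $\Delta$ by at most $5\xi=\tau$, so it is accepted. After step 1 the grammar is therefore tied at $P$, and $\Delta$ has risen by at most $5|\mathcal G|\xi$. By lemma 3 and Eq. 7, step 2 replaces $\Delta$ by at most $(1-\gamma)\Delta+5\xi$. Step 3 does not raise $\Delta$, and step 4 raises it by at most $\xi$. If $\Delta_i$ is the value after $i$ rounds, then

$$\Delta_{i+1}\le(1-\gamma)\Delta_i+(5|\mathcal G|+6)\xi .$$

Since $5|\mathcal G|+8\le23R$, the output satisfies

$$D(p\|q)\le(1-\gamma)^TD_0+\frac{(5|\mathcal G|+8)\,\xi}{\gamma}\le\frac\epsilon2+\frac\epsilon2 .$$

The algorithm fits $2T|\mathcal G|$ moves. Each takes one inside pass over the sample and $K$ updates, which gives the time bound. □

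### 6.2 Arbitrary Outside Features

Features that inspect large parts of the outside tree cannot be tied inside a grammar in the same way. They can be handled by training on subtrees. Keep a distribution $c_g$ over states for every feature, and maximize

$$L^+=\mathbf E\sum_v\log q_{c_{\rho(o_v)}}(t_v).$$

This is the likelihood of a treebank in which each subtree is a separate example, placed under a unary rule that names its feature. Ordinary EM applies to it.

A round now has two steps. First, for each $g$, add a state whose production distribution $w_g$ maximizes the terms of $L^+$ with feature $g$, and let $c_g$ be the point mass on that state. These problems are concave and independent of each other. Second, run any number of EM iterations on $L^+$.

**Theorem 4.** *Suppose assumption 1 holds for an arbitrary feature function $\rho$. Start from the uniform grammar with one state per nonterminal. With infinite data,*

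$$\frac1T\sum_{i=0}^{T-1}D(p\|q^{(i)})\le\frac{n^2\log R}{\alpha T}.$$

*Proof.* Let $p_g$ be the law of the inside tree at nodes with feature $g$, weighted by expected counts. Put $\Delta^+=\sum_g\nu_g D(p_g\|q_{c_g})$. This quantity is nonnegative, equals a constant minus $L^+$, and is initially at most $\mathbf E\sum_v|t_v|\log R\le n^2\log R$.

Adding states leaves every existing $q_s$ unchanged. No term of $\Delta^+$ increases in the first step, since $w_g$ can imitate $c_g$. For a pivot we have $p_g=p_{h(g)}$. By lemma 1 with $C=\{\square\}$, the pivot terms therefore decrease by at least $\alpha D(p\|q^{(i)})$ in total. EM does not increase $\Delta^+$. Summing over the rounds proves the theorem. □

### 6.3 Impure Pivots

Suppose the sample comes from a distribution $\tilde p$ within total variation distance $\eta$ of $p$, with the same bound on the second moment of $|t|$. The distribution $\tilde p$ need not have pivots or be an L-PCFG. By Cauchy–Schwarz, the expected log-likelihoods of any $q\in\mathcal Q$ under $p$ and $\tilde p$ differ by at most $4Bn\sqrt\eta$.

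The proof of theorem 3 uses the sample only through the uniform bound $\xi$ and the mean tree size. The theorem therefore still holds when $\eta\le(\xi/(8Bn))^2$, after enlarging $N$ so that the sampling deviation is at most $\xi/2$.

## 7 Two Examples

**Splitting is needed.** Let $p$ be uniform on the sentences $11$, $22$ and $33$. The first word is a pivot for the state that emits the second, with $\alpha=1$. A grammar for these sentences is a mixture of product distributions.

Let one component have weight $2/3$ and be uniform on $\{1,2\}^2$. Let any positive number of further components, all of positive weight, emit $33$. This point is optimal among mixtures with the same supports. Moving mass from any factor to a word outside its support has a strictly negative derivative. The point is therefore a local maximum, although its divergence is $\frac23\log2$. Pivots and spare states alone do not remove local optima.

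**The factor $1/\alpha$ is needed.** Draw independent uniform bits $x$ and $y$, and let $z=x\oplus y$. The first word of the sentence is $x$. The second is $(y,z)$ with probability $\alpha$, and $(y,?)$ otherwise. The third is $z$. Use one nonterminal for each position. The true state after the first word is $x$, and after the second it is $z$, so assumption 1 holds.

Let $q$ be the product of the three word marginals. Then $D(p\|q)=(1+\alpha)\log2$. The gain at the root is zero. The gains at each later position are nonnegative and sum to the mutual information between that word and the previous one, which is $\alpha\log2$. Thus theorem 2(a) is tight to within a factor of two. When $\alpha=0$, all gains vanish while the divergence is $\log2$.

## 8 Conclusion

Pivots were introduced into L-PCFG learning as a way to avoid the local optima of EM. We have shown that they also let state splitting escape those optima, and that a split–merge EM algorithm learns such grammars in polynomial time. It remains open whether a similar guarantee holds for the exact schedule of Petrov et al. (2006), which uses small random binary splits.
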